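# Negative Regret on Every Arm in Active Learning for Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of $K$ means from a total of $n$ samples, where performance is the largest of the $K$ mean squared errors. Strategies for this problem are compared with an oracle that knows the variances and samples in proportion to them. We ask whether the oracle can itself be beaten, on every arm and for every value of the means. For Gaussian arms whose oracle sample sizes are integers larger than one, we prove that it can if and only if $K\ge3$. Doing so requires both a shrinkage estimator and an allocation that reacts to the observed means. We give a two-stage strategy with an explicit negative regret bound, and show that its leading constant $(K-2)^2$ is optimal among all sequential strategies. We then show that moving a single pull suffices for a strict improvement on every arm, even when the variances are only known to lie in a given range. This applies to static allocations with sub-Gaussian arms and to upper-confidence-bound allocations with Gaussian arms.

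**Keywords:** Bandit Theory, Active Learning, Stein's Paradox

## 1. Introduction

Suppose that an agency has $n$ interviews with which to estimate the average income in each of $K$ unrelated regions. Each region cares only about the accuracy of its own figure. The standard plan gives each region a number of interviews proportional to its variance and publishes the sample means, so that all regions have the same mean squared error. Is there another plan that every region strictly prefers, whatever the true incomes are?

This is a question about the benchmark of active learning in multi-armed bandits. In that problem, introduced by Antos et al. [1], a learner samples $K$ arms sequentially and is judged by its worst mean squared error. Its regret is the excess over the plan above, which is called the optimal static allocation. Carpentier et al. [8] proposed two upper-confidence-bound strategies, CH-AS and B-AS, with regret $\tilde O(n^{-3/2})$. They also pointed out that the error of an adaptively sampled arm is not determined by its number of pulls. Aznag et al. [2, 3] later studied the problem with the error of an arm measured by its variance divided by its number of pulls, so that regret is nonnegative by definition. In all of this work, adaptivity serves to learn the variances, and it is regarded as useless once they are known (see, e.g., [15, Section 3.1]).

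Stein's paradox [13, 20] does not answer the question. For $K\ge3$, shrinkage lowers the *sum* of the errors. With fixed sample sizes, however, no estimator can lower *each* of them, because a single Gaussian sample mean is admissible [5, 11]. The James–Stein estimator can in fact multiply the error of one coordinate by a factor of order $K$. The limited translation rules of Efron and Morris [10] reduce this harm but cannot remove it; see also [6, 9].

The closest idea we know is that of Natarajan and Strawderman [18], who trade the Stein gain for a chance to stop sampling early. Rosenman and Hunter [19] combine shrinkage with adaptive assignment to arms. Both papers concern the total error. Negative regret is also known asymptotically in the sequential estimation of a single mean, for particular distributions [17] or at a particular value of the mean [22]. Finally, Imbens et al. [12] show that uniform allocation is dominated in the different problem of identifying the best of three or more arms.

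We show that pulls can be used to transfer the Stein gain between arms, so that every arm benefits. Our contributions are the following.

- For $K\ge3$ Gaussian arms with known variances, we give a two-stage strategy, JS-AS, whose regret is negative for every mean vector (Theorem 1).
- We prove a lower bound for all sequential strategies and all estimators, which shows that the leading constant of JS-AS is optimal (Theorem 2).
- We give a second strategy, ST-AS, which changes at most one pull of a base strategy. It improves every arm of a static allocation on sub-Gaussian instances, and every arm of CH-AS and B-AS on Gaussian instances. It needs only bounds on the variances and tails (Theorem 3).
- We prove that a static allocation cannot be improved in this way by changing only the estimator, by changing only the allocation, or with fewer than three arms (Theorem 4).

## 2. Preliminaries

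Arm $k\in\{1,\dots,K\}$ has distribution $\nu_k$, with mean $\mu_k\in\mathbb R$ and variance $\sigma_k^2>0$. Its $t$-th pull returns $X_{k,t}\sim\nu_k$, and all samples are independent. A *strategy* $\mathcal A$ selects arms using past observations and an independent random seed. It pulls arm $k$ a total of $T_k\ge1$ times, with $\sum_kT_k\le n$, and returns estimates $\hat\mu_k$.

We write $\bar X_k$ for the empirical mean of the $T_k$ samples. In [1, 8], $\hat\mu_k=\bar X_k$. Here $\hat\mu_k$ may be any function of the observations and the seed. Theorem 4 shows that this freedom is needed.

Let $\Sigma=\sum_k\sigma_k^2$, $\lambda_k=\sigma_k^2/\Sigma$ and $\lambda_{\min}=\min_k\lambda_k$. As in [8], the losses and the regret are
$$L_{k,n}(\mathcal A)=\mathbb E\big[(\hat\mu_k-\mu_k)^2\big],\qquad R_n(\mathcal A)=\max_kL_{k,n}(\mathcal A)-\frac\Sigma n .$$

Given positive integers $n_1,\dots,n_K$ with sum $n$, the corresponding *static allocation* pulls arm $k$ exactly $n_k$ times and returns $\bar X_k$. Its losses are $\sigma_k^2/n_k$. If the numbers $n\lambda_k$ are integers, the choice $n_k=n\lambda_k$ makes every loss equal to $\Sigma/n$. Negative regret therefore means that every arm does strictly better than under this oracle.

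We use the norm $\|\mu\|_\sigma^2=\sum_k\mu_k^2/\sigma_k^2$. Our strategies shrink toward the origin, and by translation any point fixed in advance can be used instead.

## 3. Allocation Strategy Based on James–Stein Shrinkage

In this section the arms are Gaussian, the variances are known, and $K\ge3$. The *James–Stein Allocation Strategy* (JS-AS) uses half of the budget to estimate how much each arm will gain or lose from shrinkage. It then moves pulls so as to leave all arms with the same guaranteed gain.

### 3.1. The JS-AS Algorithm

Let $n_k=n\lambda_k$, which need not be an integer, and let $v=\Sigma/n$ and $\alpha=K-2$. For a parameter $\epsilon>0$ and $x\in\mathbb R^K$, define
$$D=\frac{\alpha}{\epsilon^2\lambda_{\min}}+\sum_j\frac{x_j^2}{\lambda_j},\qquad a_k=\frac{\alpha}{\lambda_kD},\qquad z_k=a_kx_k,\qquad \gamma=\frac{\alpha^2}{D}.$$
Let $\psi_k$ be $z_k$ clipped to $[-\sqrt\epsilon,\sqrt\epsilon]$. With $\delta=10\epsilon$, set
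$$h_k=-(2-\delta)a_k+\Big(1+\frac4\alpha+\delta\Big)\psi_k^2+(1-4\delta)\gamma,\qquad \tau_k=n_k(1+h_k). \tag{1}$$
Finally, let $w_k(x)$ be the value at $\tau_k(x)$ of the piecewise linear interpolation of $j\mapsto(n_k/j)^2$, $j=1,2,\dots$. We write $\partial_k$ for $\partial/\partial x_k$, and set a derivative to zero where it does not exist.

> **Input:** $n$, the variances, and $\epsilon$.
>
> 1. Pull each arm $m_k=\lceil n_k/2\rceil$ times. Let $x_k$ be its empirical mean divided by $\sqrt v$.
> 2. Draw $U$ uniformly from $[0,1)$ and set $T_k=\lfloor U+\sum_{j\le k}\tau_j(x)\rfloor-\lfloor U+\sum_{j<k}\tau_j(x)\rfloor$.
> 3. Pull each arm $T_k-m_k$ more times.
>
> **Output:** $\displaystyle\hat\mu_k=\bar X_k-\sqrt v\,\frac{T_k}{n_k}\Big(\psi_k(x)+\frac12\partial_kw_k(x)\Big)$ for each arm.

*Figure 1: The JS-AS algorithm $\mathcal A_{JS}$.*

The term $z_k$ is a regularized form of Berger's shrinkage for weighted quadratic loss [4]. Clipping follows [10], and step 2 is systematic sampling [16]. The term $\partial_kw_k$ corrects for the dependence between $T_k$ and the samples of arm $k$.

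### 3.2. Regret Bound and Discussion

We first check that the allocation is feasible and close to that of the oracle.

**Lemma 1.** *If $0<\epsilon\le1/100$ and $n\lambda_{\min}\ge1/\epsilon$, then JS-AS satisfies $\sum_kT_k\le n$ and, for every arm,*
$$m_k\le0.98\,n_k\le T_k\le(1+2.2\epsilon)\,n_k .$$

*Proof.* See Appendix A.2. ∎

**Theorem 1.** *Let the $K\ge3$ arms be Gaussian with known variances. Let $0<\epsilon\le1/100$ and $n\lambda_{\min}\ge1/\epsilon$. If the numbers $n\lambda_k$ are integers, then for every $\mu\in\mathbb R^K$,*
$$R_n(\mathcal A_{JS})\le-(1-43\epsilon)\,\frac\Sigma n\cdot\frac{(K-2)^2}{n\|\mu\|_\sigma^2+2K/(\epsilon^2\lambda_{\min})}<0 .$$
*Otherwise, the first inequality holds with the rounding term $\Sigma/(3\lambda_{\min}^2n^3)$ added to its right-hand side.*

*Proof.* See Appendix A.3. ∎

The next result limits what any strategy can gain.

**Theorem 2.** *Let the $K\ge3$ arms be Gaussian with known variances. For every strategy $\mathcal A$, every $n$ and all $0<d_1<d_2$,*
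$$\sup_{d_1\le\|\mu\|_\sigma\le d_2}\frac{n^2\|\mu\|_\sigma^2}{\Sigma}\,R_n(\mathcal A)\ \ge\ -(K-2)^2-\frac{4\pi^2}{\log^2(d_2/d_1)} .$$

*Proof.* See Appendix C.2. ∎

**Remark 1.** Take $\epsilon=n^{-1/3}$ in Theorem 1 and let $d_2\to\infty$ in Theorem 2. Along budgets for which the $n\lambda_k$ are integers, we obtain for every $d>0$
$$\lim_{n\to\infty}\ \inf_{\mathcal A}\ \sup_{\|\mu\|_\sigma\ge d}\ \frac{n^2\|\mu\|_\sigma^2}{\Sigma}\,R_n(\mathcal A)=-(K-2)^2 .$$
The proof of Theorem 2 applies even when $\max_kL_{k,n}$ is replaced by the average $\sum_k\lambda_kL_{k,n}$. In this limit, the best gain available on average can thus be given to each arm, and two stages suffice.

**Remark 2.** Near the origin the gain is of order $1/n$, like the loss itself. Suppose that the variances are equal, that $K$ divides $n$, and that $n\ge100K$. Put $S=\frac1K\sum_k\mu_k^2/v$. With $\epsilon=1/100$, Theorem 1 gives
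$$\max_kL_{k,n}(\mathcal A_{JS})\le\frac\Sigma n\Big(1-\frac1{16\,(S+2\cdot10^4)}\Big).$$
The relative gain does not vanish as $n$ or $K$ grows with $S$ bounded. The guaranteed fraction is very small, and we have not tried to optimize it.

## 4. Allocation Strategy Based on a Single Transfer

JS-AS relies on known variances, Gaussian arms and at least 100 pulls per arm. Under these conditions a pull is worth nearly the same to the arm that gives it up as to the arm that receives it. In general the exchange can be very unfavourable. The *Single Transfer Allocation Strategy* (ST-AS) is built to work at any bounded exchange rate.

### 4.1. The ST-AS Algorithm

ST-AS modifies a base strategy $\mathcal B$ that returns empirical means. Call a strategy *shift-invariant* if its choices depend only on the seed, its previous choices, and the observed differences $X_{k,t}-X_{k,1}$.

**Assumption 1.** *We have $K\ge3$, and the base strategy $\mathcal B$ and the class $\mathcal P$ of instances are of one of the following two types. The means are unrestricted, and the positive constants $\underline\sigma,\overline\sigma,c_1,c_2$ are known.*

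*(i) $\mathcal B$ is a static allocation with $n_1,n_2,n_3\ge2$. The class $\mathcal P$ consists of all instances with $\sigma_k\ge\underline\sigma$ and $\mathbb P(|X_{k,1}-\mu_k|\ge u)\le c_2e^{-u^2/c_1}$ for all $k$ and $u>0$.*

*(ii) $\mathcal B$ is shift-invariant, makes $n$ pulls, and pulls every arm before round $n$. Each of the arms $1,2,3$ has positive probability of being pulled at round $n$. The class $\mathcal P$ consists of all Gaussian instances with $\underline\sigma\le\sigma_k\le\overline\sigma$.*

CH-AS and B-AS are of type (ii) whenever $n>2K$, as we check in Appendix B.2.

For $i\in\{1,2,3\}$ and any arm $j\ne i$, let $\mathcal B_{i\to j}$ be the following variant of $\mathcal B$. In case (i), it gives the last pull of arm $i$ to arm $j$. In case (ii), it pulls $j$ at round $n$ if $\mathcal B$ would pull $i$, and otherwise follows $\mathcal B$. In both cases, the choice among these variants can wait until $Y=(X_{1,1},X_{2,1},X_{3,1})$ has been observed.

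Fix $\rho\ge2$ and $s\ge1$. For $l\ge0$, let $k(l)\in\{1,2,3\}$ be congruent to $l$ modulo 3. For $y\in\mathbb R^3$, define
$$\phi_l(y)=\exp\Big(-\frac{|y_{k(l)}|}{s\rho^l}\Big),\qquad P_l=\rho^{-2l}\phi_l\phi_{l+1}\phi_{l+2},$$
$$G_l=s\rho^{-l}\operatorname{sgn}(y_{k(l)})\,(\phi_{l+3}-\phi_l)\,\phi_{l+1}\phi_{l+2}.$$
Set
$$F_k=\sum_{l:\,k(l)=k}P_l,\qquad g_k=\sum_{l:\,k(l)=k}G_l,\qquad F=F_1+F_2+F_3 .$$
In particular, $F_k=g_k=0$ for $k>3$. Note that $F\le\sum_l\rho^{-2l}\le2$.

> **Input:** $\mathcal B$ and parameters $M\ge1$, $\rho\ge2$, $s\ge1$, $0<\kappa\le1/(2K)$.
>
> 1. Follow $\mathcal B$ until $Y$ is observed. In case (i), start by pulling each arm once.
> 2. Select each variant $\mathcal B_{i\to j}$ with probability $\kappa F_i(Y)$, and $\mathcal B$ with the remaining probability.
> 3. Complete the selected allocation.
>
> **Output:** $\hat\mu_k=\bar X_k-M\kappa\,g_k(Y)$ for each arm.

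*Figure 2: The ST-AS algorithm $\mathcal A_{ST}$.*

### 4.2. Regret Bound and Discussion

The analysis uses four properties of these functions.

**Lemma 2.** *For $k\le3$ and $y,y'\in\mathbb R^3$:*

1. $\partial_kg_k\ge F_k-F/\rho$.
2. $g_k^2\le4s^2\rho^2F$.
3. *If $H$ is $F_k$, $F$ or $\partial_kg_k$, then $|H(y')-H(y)|\le s^{-1}\|y'-y\|_1\,e^{\|y'-y\|_1}F(y)$.*
4. $F(y)\ge e^{-3}\rho^{-2}/(1+\|y\|_2^2)$.

*Proof.* See Appendix B.1. ∎

**Theorem 3.** *Under Assumption 1, there are parameters $M,\rho,s,\kappa$ and a constant $c>0$, depending only on $\mathcal B$ and $\mathcal P$, such that for every instance in $\mathcal P$ and every arm $k$,*
$$L_{k,n}(\mathcal A_{ST})\le L_{k,n}(\mathcal B)-\frac{c}{1+\mu_1^2+\mu_2^2+\mu_3^2}.$$
*In particular, $R_n(\mathcal A_{ST})<R_n(\mathcal B)$ throughout $\mathcal P$.*

*Proof.* See Appendix B.3. ∎

**Remark 1.** The construction rests on the identity $\partial_{k(l)}G_l=P_l-P_{l+1}/\rho$. Shrinking arm $k(l)$ at the $l$-th scale earns it an amount proportional to $P_l$ and costs it an amount proportional to $P_{l+1}/\rho$. The next arm earns $P_{l+1}$ from its own shrinkage, so it can cover this cost by giving up pulls. The cost is passed around the three arms to larger and larger scales. A large $\rho$ absorbs any loss in the exchange.

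**Remark 2.** If the numbers $n\lambda_k$ are integers and three of them exceed one, case (i) gives negative regret on every instance in $\mathcal P$ with these variances. The effect therefore does not need Gaussian arms. Case (ii) shows that CH-AS and B-AS are dominated on every arm. It does not assert that the resulting regret is negative.

### 4.3. Necessary Conditions for Gaussian Distributions

Both algorithms use three arms, shrink the empirical means, and let the allocation of an arm depend on the location of its own samples. None of these features can be dropped.

**Theorem 4.** *Let the arms be Gaussian with known variances, and let $n_1,\dots,n_K$ be positive integers with sum $n$. Suppose that $L_{k,n}(\mathcal A)\le\sigma_k^2/n_k$ for all $k$ and all $\mu\in\mathbb R^K$. Suppose also that one of the following holds.*

*(a) For each $k$, $\mathbb E[T_k]$ does not depend on $\mu_k$.*

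*(b) $\mathcal A$ returns the empirical means.*

*(c) At most two of the $n_k$ exceed one, as is the case when $K\le2$.*

*Then $T_k=n_k$ and $\hat\mu_k=\bar X_k$ almost surely, for every $k$.*

*Proof.* See Appendix C.3. ∎

Condition (a) covers every allocation driven by empirical variances, combined with any estimator. Theorems 3(i) and 4(c) together give a complete answer to our question.

**Corollary 1.** *For Gaussian arms with known variances, a static allocation can be strictly improved on every arm, for every mean vector, if and only if it pulls at least three arms at least twice.*

## 5. Conclusions and Open Questions

With three or more arms, the optimal static allocation can be beaten on all arms at once, and adaptivity is useful even when the variances are known. Shrinkage produces a gain on average, and the allocation shares it among the arms. We identified the optimal asymptotic constant of this gain and showed that one transferred pull is enough for a strict improvement. These results are theoretical, and we have not evaluated the algorithms numerically. Two questions remain.

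- *Gain at the origin.* Among strategies whose regret is nowhere positive, how small can the loss at $\mu=0$ be? Theorem 1 gives only a weak numerical bound.
- *Unknown variances.* The constant in Theorem 3 is not sharp. Can the constant $(K-2)^2$ be gained over a strategy such as B-AS while harming no arm on any instance?

## Appendix A. Regret Bound for the JS-AS Algorithm

Throughout this appendix, $\epsilon\le1/100$, $\delta\le1/10$, $1/n_k\le\epsilon$ and $r_k=T_k/n_k$.

### A.1. Basic Tools

Since $\alpha\lambda_{\min}\le1$ and $\sum_jx_j^2/\lambda_j\le D$, the definitions give
$$a_k\le\epsilon^2,\qquad\gamma\le\epsilon^2,\qquad\psi_k^2\le\epsilon,\qquad\psi_k^2\le z_k^2\le\alpha a_k, \tag{2}$$
$$\sum_k\lambda_ka_k=\Big(1+\frac2\alpha\Big)\gamma,\qquad\sum_k\lambda_k\psi_k^2\le\gamma. \tag{3}$$
From $\partial_kD/D=2z_k/\alpha$ we get
$$\partial_ka_k=-\frac{2a_kz_k}\alpha,\qquad\partial_k\gamma=-\frac{2\gamma z_k}\alpha,\qquad\partial_kz_k=a_k-\frac{2z_k^2}\alpha\in[-a_k,a_k]. \tag{4}$$

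The coordinates $x_k$ are independent, with $x_k\sim\mathcal N(\theta_k,\omega_k)$, where $\theta_k=\mu_k/\sqrt v$ and $\omega_k=n_k/m_k\le2$. Put $\zeta_k=(x_k-\theta_k)/\omega_k$. Stein's identity [21] states that
$$\mathbb E[\zeta_k\varphi(x)]=\mathbb E[\partial_k\varphi(x)] \tag{5}$$
whenever $\varphi$ is absolutely continuous in $x_k$ and both integrands are integrable.

### A.2. Allocation Performance

*Proof of Lemma 1.*

**Step 1. The budget.** By (1) and (3),
$$\sum_k\lambda_kh_k\le\gamma\Big[-(2-\delta)\Big(1+\frac2\alpha\Big)+2+\frac4\alpha-3\delta\Big]=\gamma\delta\Big(\frac2\alpha-2\Big)\le0 .$$
Thus $\sum_k\tau_k\le n$, and $\sum_kT_k=\lfloor U+\sum_k\tau_k\rfloor\le n$.

**Step 2. The individual counts.** We have $h_k\ge-2a_k\ge-2\epsilon^2$. Since $4\psi_k^2/\alpha\le4a_k$ by (2), we also have
$$|h_k|\le2.1\,a_k+1.1\,\psi_k^2+\gamma\le1.2\,\epsilon. \tag{6}$$
Given $x$, the count $T_k$ takes values in $\{\lfloor\tau_k\rfloor,\lceil\tau_k\rceil\}$ and has mean $\tau_k$. Hence $|r_k-1-h_k|\le\epsilon$, and
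$$0.98\le1-2\epsilon^2-\epsilon\le r_k\le1+2.2\epsilon .$$
Finally, $m_k\le0.98\,n_k$ because $n_k\ge100$. ∎

The conditional law of $T_k$ also gives
$$\mathbb E[r_k^{-2}\mid x]=w_k(x),\qquad\operatorname{Var}(T_k\mid x)\le\min\{\tfrac14,\operatorname{dist}(\tau_k,\mathbb Z)\}\le n_k|h_k|+\frac\iota4, \tag{7}$$
where $\iota=0$ if all the $n_k$ are integers and $\iota=1$ otherwise.

### A.3. Regret Bound

*Proof of Theorem 1.* Fix $k$ and put $u_k=\psi_k+\frac12\partial_kw_k$. By (2) and (4), the functions $\psi_k$, $h_k$ and $w_k$ are bounded and Lipschitz in $x_k$. Inequalities involving their derivatives are meant almost everywhere.

**Step 1. An exact formula for the loss.** Given $(x,U)$, the variable $(\bar X_k-\mu_k)/\sqrt v$ has mean and variance
$$\frac{m_k}{T_k}(x_k-\theta_k)=\frac{\zeta_k}{r_k},\qquad\frac{n_k(T_k-m_k)}{T_k^2}=\frac1{r_k}-\frac1{\omega_kr_k^2}.$$
Subtracting $r_ku_k$, squaring and using (7), we obtain
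$$\frac{L_{k,n}}v=\mathbb E\Big[\frac1{r_k}+\Big(\zeta_k^2-\frac1{\omega_k}\Big)w_k-2\zeta_ku_k+r_k^2u_k^2\Big].$$
By (5) with $\varphi=\zeta_kw_k$, the second term has expectation $\mathbb E[\zeta_k\partial_kw_k]$. This cancels the part of $-2\zeta_ku_k$ that contains $w_k$. Applying (5) to $\psi_k$ then gives
$$\frac{L_{k,n}}v=\mathbb E\Big[\frac1{r_k}-2\partial_k\psi_k+r_k^2u_k^2\Big]. \tag{8}$$

**Step 2. The allocation term.** Write $1/r=1-(r-1)+(r-1)^2/r$. By Lemma 1, (6) and (7),
$$\begin{aligned}\mathbb E[r_k^{-1}\mid x]&\le1-h_k+\frac{h_k^2+\epsilon|h_k|+\iota/(4n_k^2)}{0.98}\\&\le1-h_k+2.25\,\epsilon|h_k|+\frac\iota{3n_k^2}\\&\le1-h_k+\epsilon\,(5a_k+2.5\psi_k^2+3\gamma)+\frac\iota{3n_k^2}.\end{aligned} \tag{9}$$

**Step 3. The shrinkage terms.** We have $\partial_k\psi_k=(a_k-2z_k^2/\alpha)\,\mathbb I\{z_k^2<\epsilon\}$. Where $z_k^2\ge\epsilon$, we have $a_k\le\epsilon^2=\epsilon\psi_k^2$. Therefore
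$$-2\partial_k\psi_k\le-2a_k+\Big(\frac4\alpha+2\epsilon\Big)\psi_k^2. \tag{10}$$

Next, (2) and $\alpha\ge1$ give $|z_k|/\alpha\le\min\{|z_k|,\epsilon\}\le|\psi_k|$. Differentiating the three terms of $h_k$ and using (4),
$$|\partial_kh_k|\le(4+10.2+2)\,\epsilon^2|\psi_k|=16.2\,\epsilon^2|\psi_k| .$$
As a function of $1+h_k$, the quantity $w_k$ interpolates $r\mapsto r^{-2}$ between points that are at least $0.98$. Its Lipschitz constant is thus at most $2/0.98^3$, so
$$\tfrac12|\partial_kw_k|\le18\,\epsilon^2|\psi_k|\le0.2\,\epsilon|\psi_k| .$$
It follows that
$$r_k^2u_k^2\le(1+2.2\epsilon)^2(1+0.2\epsilon)^2\psi_k^2\le(1+5\epsilon)\psi_k^2. \tag{11}$$

**Step 4. Conclusion.** Insert (9), (10) and (11) into (8) and use the definition of $h_k$:
$$\frac{L_{k,n}}v-1\le\mathbb E\big[(5\epsilon-\delta)a_k+(9.5\epsilon-\delta)\psi_k^2-(1-4\delta-3\epsilon)\gamma\big]+\frac\iota{3n_k^2}.$$
As $\delta=10\epsilon$, the right-hand side is at most $-(1-43\epsilon)\mathbb E\gamma+\iota/(3n^2\lambda_{\min}^2)$, for every $k$. Jensen's inequality gives $\mathbb E\gamma\ge\alpha^2/\mathbb ED$, and
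$$\mathbb ED\le\frac\alpha{\epsilon^2\lambda_{\min}}+\sum_j\frac{\theta_j^2+2}{\lambda_j}\le n\|\mu\|_\sigma^2+\frac{2K}{\epsilon^2\lambda_{\min}}.$$
Multiplying by $v=\Sigma/n$ completes the proof. ∎

## Appendix B. Regret Bound for the ST-AS Algorithm

### B.1. Basic Tools

*Proof of Lemma 2.* The factor $\phi_{l+1}\phi_{l+2}$ does not depend on $y_{k(l)}$, and $\phi_{l+3}-\phi_l$ vanishes at $y_{k(l)}=0$. Hence $G_l$ is continuously differentiable in $y_{k(l)}$, with
$$\partial_{k(l)}G_l=\rho^{-2l}(\phi_l-\rho^{-3}\phi_{l+3})\phi_{l+1}\phi_{l+2}=P_l-\frac{P_{l+1}}\rho. \tag{12}$$
Since $0\le\phi_l\le\phi_{l+3}$, we also have $|G_l|\le s\rho\cdot\rho^{l+1}P_{l+1}$. As $P_l\le\rho^{-2l}$, the series for $g_k$ and $\partial_kg_k$ converge uniformly. Summing (12) proves claim 1.

Claim 2 follows from the bound on $|G_l|$ and
$$\Big(\sum_l\rho^lP_l\Big)^2\le2\sum_l\rho^lP_l\sum_{j\ge l}\rho^{-j}\le4F .$$

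For claim 3, each of the functions $H$ is a combination of the $P_l$ with coefficients in $[-1,1]$. Each $\log P_l$ is $s^{-1}$-Lipschitz for the $\ell_1$ norm. Thus $|H(y')-H(y)|\le(e^{\|y'-y\|_1/s}-1)F(y)$. The claim follows from $e^u-1\le ue^u$ and $s\ge1$.

For claim 4, take the least $l\ge0$ with $\rho^l\ge\|y\|_2$. Then $\rho^{2l}\le\rho^2(1+\|y\|_2^2)$ and $P_l(y)\ge e^{-3}\rho^{-2l}$. ∎

### B.2. Allocation Performance

Run $\mathcal B$ and all its variants on the same samples and seed. Let $e_k$ and $e_k^{ij}$ be the values of $\bar X_k-\mu_k$ under $\mathcal B$ and $\mathcal B_{i\to j}$. Put
$$\xi_k=X_{k,1}-\mu_k,\qquad\Gamma_k^{ij}=\mathbb E\big[(e_k^{ij})^2-e_k^2\big].$$

**Lemma 3.** *Under Assumption 1, there are $c_0,C_0>0$ such that, throughout $\mathcal P$,*
$$\Gamma_j^{ij}\le-c_0,\qquad\Gamma_i^{ij}\le C_0,\qquad\Gamma_k^{ij}=0\ \text{ for }k\notin\{i,j\}, \tag{13}$$
$$\mathbb E[e_k\mid(\xi_j)_{j\ne k}]=0,\qquad c_0\le\mathbb E[e_k\xi_k]\le C_0. \tag{14}$$

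*Proof.* **Case (i).** Integrating the tail bound gives $\sigma_k^2\le c_1c_2$. The claims follow from the independence of the arms and the formulas
$$\Gamma_j^{ij}=-\frac{\sigma_j^2}{n_j(n_j+1)},\qquad\Gamma_i^{ij}=\frac{\sigma_i^2}{n_i(n_i-1)},\qquad\mathbb E[e_k\xi_k]=\frac{\sigma_k^2}{n_k}.$$

**Case (ii).** We use the independence behind [8, Lemma 3]. Fix a sequence of choices in which arm $k$ appears $t_k$ times. Whether a shift-invariant strategy follows this sequence is determined by the seed and the differences $X_{k,t}-X_{k,1}$, $t\le t_k$. For Gaussian arms, these are jointly independent of the $K$ averages $t_k^{-1}\sum_{t\le t_k}X_{k,t}$.

Let $\mathcal R$ be the $\sigma$-algebra generated by the seed, the choices and the observed differences. It follows that, given $\mathcal R$, the errors $e_k$ are independent with laws $\mathcal N(0,\sigma_k^2/T_k)$. Each $\xi_k-e_k$ is $\mathcal R$-measurable. This proves the first part of (14), and gives
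$$\mathbb E[e_k\xi_k]=\mathbb E[e_k^2]=\sigma_k^2\,\mathbb E[1/T_k]\in[\underline\sigma^2/n,\ \overline\sigma^2].$$

The variants are also shift-invariant, so the same formula gives their losses. Let $p_i$ be the probability that $\mathcal B$ pulls arm $i$ at round $n$. Then $\Gamma_j^{ij}\le-\underline\sigma^2p_i/n^2$, $\Gamma_i^{ij}\le\overline\sigma^2$, and the other $\Gamma_k^{ij}$ vanish.

The probability $p_i$ does not depend on $\mu$. It is continuous in the variances, because the law of the samples is continuous in total variation. It is positive for all variances, because these laws are mutually absolutely continuous. By compactness it is bounded away from zero on $\mathcal P$. ∎

We now check that CH-AS and B-AS are of type (ii) when $n>2K$. Both pull each arm twice and then pull an arm with the largest index. The index of an arm pulled $t$ times is a continuous function of its empirical variance $\hat\sigma^2$ and is at least $\hat\sigma^2/t$. With ties broken by a fixed rule or by the seed, both are shift-invariant. The index of arm $i$ is always at least $(X_{i,1}-X_{i,2})^2/(2n^2)$. With positive probability this exceeds the initial indices of all other arms, and arm $i$ then receives every remaining pull.

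### B.3. Regret Bound

*Proof of Theorem 3.* Let $Z=\max_{k\le K,\,t\le n}|X_{k,t}-\mu_k|$. It bounds $|e_k|$, $|e_k^{ij}|$ and $|\xi_k|$. By the tail assumption, $\mathbb E[(1+Z)^3e^{3Z}]$ is bounded on $\mathcal P$.

Below, $C$ denotes constants that depend only on $\mathcal B$ and $\mathcal P$, and not on $M,\rho,s,\kappa$. Put $y=(\mu_1,\mu_2,\mu_3)$, so that $\|Y-y\|_1\le3Z$.

**Step 1. Decomposition.** Averaging over the choice of variant gives
$$L_{k,n}(\mathcal A_{ST})-L_{k,n}(\mathcal B)=\kappa I_1-2M\kappa I_2+\kappa^2I_3,$$
where
$$I_1=\sum_{(i,j)}\mathbb E\big[F_i(Y)\big((e_k^{ij})^2-e_k^2\big)\big],\qquad I_2=\mathbb E[e_kg_k(Y)],$$
$$I_3=M^2\,\mathbb E[g_k(Y)^2]-2M\sum_{(i,j)}\mathbb E\big[F_i(Y)g_k(Y)(e_k^{ij}-e_k)\big].$$

**Step 2. The transfers.** By Lemma 2(3), replacing $F_i(Y)$ by $F_i(y)$ changes $I_1$ by at most $CF(y)/s$. Arm $k$ gives a pull in at most $K-1$ variants, and receives one in one variant for each $i\in\{1,2,3\}\setminus\{k\}$. By (13),
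$$I_1\le KC_0F_k(y)-c_0\big(F(y)-F_k(y)\big)+\frac{CF(y)}s .$$

**Step 3. The shrinkage.** Let $k\le3$. For $u\in[0,1]$, let $Y^u$ be $Y$ with its $k$-th coordinate replaced by $\mu_k+u\xi_k$. By (14), $\mathbb E[e_kg_k(Y^0)]=0$. Lemma 2(3) then gives
$$I_2=\mathbb E\Big[e_k\xi_k\int_0^1\partial_kg_k(Y^u)\,du\Big]\ge\mathbb E[e_k\xi_k]\,\partial_kg_k(y)-\frac{CF(y)}s .$$
By Lemma 2(1) and (14),
$$I_2\ge c_0F_k(y)-\frac{C_0F(y)}\rho-\frac{CF(y)}s .$$
This also holds for $k>3$, where $I_2=F_k=0$.

**Step 4. The remainder.** Lemma 2(2) gives $g_k^2\le4s^2\rho^2F$ and hence $|g_k|\le3s\rho$. Lemma 2(3) gives $F(Y)\le(1+3Ze^{3Z})F(y)$. Therefore $I_3\le CM^2s^2\rho^2F(y)$.

**Step 5. Choice of parameters.** Combining the three bounds,
$$\begin{aligned}\frac{L_{k,n}(\mathcal A_{ST})-L_{k,n}(\mathcal B)}\kappa\le{}&(KC_0+c_0-2Mc_0)F_k(y)\\&-\Big(c_0-\frac{2MC_0}\rho-\frac{CM}s-CM^2s^2\rho^2\kappa\Big)F(y).\end{aligned}$$
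First choose $M$ so that the coefficient of $F_k(y)$ is nonpositive. Then choose $\rho$ and $s$ large, and finally $\kappa$ small, so that the last bracket is at least $c_0/2$. Every loss then decreases by at least $\kappa c_0F(y)/2$, and Lemma 2(4) completes the proof. ∎

## Appendix C. Lower Bounds for Gaussian Distributions

We combine the sequential information inequality [23] with the differential inequality method for admissibility [7, 11, 20]. The facts needed are proved below.

### C.1. Basic Tools

Fix positive real numbers $n_k$ with sum $n$, and set
$$\theta_k=\frac{\sqrt{n_k}\,\mu_k}{\sigma_k},\qquad\hat\theta_k=\frac{\sqrt{n_k}\,\hat\mu_k}{\sigma_k},\qquad\ell_k=\frac{n_kL_{k,n}}{\sigma_k^2},\qquad r_k=\frac{T_k}{n_k},$$
$$W_k=\frac1{\sigma_k\sqrt{n_k}}\sum_{t\le T_k}X_{k,t},\qquad S_k=W_k-r_k\theta_k .$$
In this appendix $\partial_k=\partial/\partial\theta_k$.

For any strategy, the law of the seed and the observations has density $\exp\sum_k(\theta_kW_k-r_k\theta_k^2/2)$ with respect to its law at $\theta=0$. In particular, all these laws have the same null sets.

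The $r_k$ are bounded and the $W_k$ have all exponential moments. Let $\Phi$ be a statistic that is square integrable at some parameter value. By the Cauchy–Schwarz inequality and dominated convergence, $\mathbb E\Phi$ is smooth in $\theta$, with
$$\partial_k\mathbb E\Phi=\mathbb E[\Phi S_k],\qquad\partial_k^2\mathbb E\Phi=\mathbb E[\Phi(S_k^2-r_k)]. \tag{15}$$

Taking $\Phi=1$ gives $\mathbb ES_k=0$ and $\mathbb ES_k^2=\mathbb Er_k$. Taking $\Phi=\hat\theta_k$ gives $\operatorname{Cov}(\hat\theta_k,S_k)=1+\partial_kb_k$, where $b_k=\mathbb E\hat\theta_k-\theta_k$. Expanding $V_k=\operatorname{Var}(\hat\theta_k-S_k)\ge0$, we obtain, wherever $\ell_k$ is finite,
$$(\ell_k-1)+(\mathbb Er_k-1)=2\partial_kb_k+b_k^2+V_k. \tag{16}$$

**Lemma 4.** *Let $p\in\{1,2\}$, let $b:\mathbb R^p\to\mathbb R^p$ be smooth, and let $q_1,\dots,q_p>0$. If $Q\ge0$ and $\sum_kq_k(2\partial_kb_k+b_k^2)+Q\le0$ everywhere, then $b=0$ and $Q=0$.*

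*Proof.* Let $f$ be Lipschitz with compact support. Multiply the inequality by $f^2$, integrate by parts, and use $4|fb_k\partial_kf|\le\frac12f^2b_k^2+8(\partial_kf)^2$. This gives
$$\sum_kq_k\int f^2b_k^2\le16\sum_kq_k\int(\partial_kf)^2 .$$
Take $f=\min\{1,(2-\log\|\theta\|_2/\log N)_+\}$, which equals one on the ball of radius $N$. For $p\le2$, the right-hand side tends to zero as $N\to\infty$. Hence $b=0$, and then $Q=0$. ∎

### C.2. Regret Lower Bound

*Proof of Theorem 2.* Let $J$ be the supremum in the statement. We may assume $J<\infty$, so that all losses are finite on the shell.

Take $n_k=n\lambda_k$. Use the coordinates $y_k=\theta_k/\sqrt{\lambda_k}$, for which $\|y\|_2^2=n\|\mu\|_\sigma^2$, and put $\beta_k=\sqrt{\lambda_k}\,b_k$. Sum (16) with weights $\lambda_k$. Since $\sum_k\lambda_kr_k\le1$, on the shell we have
$$\frac J{\|y\|_2^2}\ge\frac n\Sigma R_n\ge\sum_k\lambda_k(\ell_k-1)\ge2\operatorname{div}_y\beta+\|\beta\|_2^2 .$$
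For a Lipschitz function $f$ supported on the shell, integration by parts yields
$$J\int\frac{f^2}{\|y\|_2^2}\ge\int\|f\beta-2\nabla f\|_2^2-4\int\|\nabla f\|_2^2\ge-4\int\|\nabla f\|_2^2. \tag{17}$$

We use the usual near-extremal function for Hardy's inequality [14]. Let $\Lambda=\log(d_2/d_1)$, $u=\log\big(\|y\|_2/(\sqrt n\,d_1)\big)$ and $\varphi(u)=\sin(\pi u/\Lambda)$. Set $f=\|y\|_2^{-(K-2)/2}\varphi(u)$ for $u\in[0,\Lambda]$, and $f=0$ elsewhere. In polar coordinates,
$$\frac{\int\|\nabla f\|_2^2}{\int f^2/\|y\|_2^2}=\frac{\int_0^\Lambda\big(\varphi'-\frac{K-2}2\varphi\big)^2du}{\int_0^\Lambda\varphi^2\,du}=\frac{\pi^2}{\Lambda^2}+\frac{(K-2)^2}4 .$$
Substituting into (17) proves the theorem. ∎

### C.3. Necessary Conditions

*Proof of Theorem 4.* By hypothesis, $\ell_k\le1$ everywhere.

**Step 1. The equality case.** Suppose that $b_k=V_k=0$ for all $\theta$. Then $\hat\theta_k-\theta_k=S_k$ almost surely, that is,
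$$\hat\theta_k-W_k=(1-r_k)\theta_k .$$
The null sets do not depend on $\theta$, so we may compare two values of $\theta_k$. This gives $r_k=1$ and $\hat\theta_k=W_k$ almost surely. Equivalently, $T_k=n_k$ and $\hat\mu_k=\bar X_k$.

**Step 2. Condition (a).** Fix $k$ and a line parallel to the $k$-th axis. On this line $\mathbb Er_k$ is a constant $\bar r$. If $\bar r\le1$, then (16) gives
$$2\partial_kb_k+b_k^2+V_k+(1-\bar r)\le0,$$
and Lemma 4 yields $\bar r=1$ and $b_k=V_k=0$ on the line.

In particular, $\mathbb Er_k\ge1$ for all $k$ and $\theta$. The budget constraint $\sum_kn_kr_k\le\sum_kn_k$ then forces $\mathbb Er_k=1$. So $b_k=V_k=0$ everywhere, and Step 1 applies.

**Step 3. Condition (b).** Here $\hat\theta_k-\theta_k=S_k/r_k$. By (15),
$$\ell_k=\mathbb E[1/r_k]+\partial_k^2\,\mathbb E[r_k^{-2}-1]. \tag{18}$$
Let $E$ be the event that $T_k\ne n_k$ for some $k$. Since the counts are integers,
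$$\sum_kn_k\Big(\frac1{r_k}-1\Big)=\sum_k(n_k-T_k)+\sum_k\frac{(T_k-n_k)^2}{T_k}\ge\frac{\mathbb I_E}n,\qquad|r_k^{-2}-1|\le n^2\,\mathbb I_E .$$

Let $\chi(\theta)=\prod_k1/\cosh(\eta\theta_k)$, which satisfies $|\partial_k^2\chi|\le\eta^2\chi$. Multiply (18) by $n_k\chi$, sum over $k$, and integrate by parts twice. There are no boundary terms, because $\mathbb E[r_k^{-2}]$ and its first two derivatives in $\theta_k$ are bounded, by (15). We obtain
$$0\ge\int\chi\sum_kn_k(\ell_k-1)\,d\theta\ge\Big(\frac1n-\eta^2n^3\Big)\int\chi(\theta)\,\mathbb P_\theta(E)\,d\theta .$$
Taking $0<\eta<n^{-2}$ shows that $E$ is null for almost every $\theta$, and hence for every $\theta$.

**Step 4. Condition (c).** Let $I=\{k:n_k\ge2\}$, so that $|I|\le2$. Every arm is pulled at least once, so $\sum_{k\in I}n_k(r_k-1)\le0$. If $I$ is nonempty, fix the coordinates outside $I$ and sum (16) over $I$ with weights $n_k$:
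$$\sum_{k\in I}n_k(2\partial_kb_k+b_k^2)+\sum_{k\in I}n_kV_k\le0 .$$
Lemma 4 gives $b_k=V_k=0$ for $k\in I$, and Step 1 gives $T_k=n_k$ for these arms. Whether or not $I$ is empty, the budget now forces $T_k=1$ outside $I$. Thus condition (a) holds, and Step 2 completes the proof. ∎
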